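# Tight Memory Bounds for Continual Re-Solving in Games with Private Hands

Claude

*Autonomous unpublished manuscript*

**Search in a perfect information game needs no memory of earlier play. Continual re-solving, the method behind DeepStack, carries two vectors from move to move: its own range and the opponent's counterfactual values. We determine how far this memory can be compressed in the worst case, for an agent that cannot reread the history. Our two-player zero-sum games have $n_1$ and $n_2$ independently dealt hands, at most $d\ge7$ public moves, payoffs in $[-1,1]$, and chance moves that each depend on at most one hand. For fixed numbers of hands and small $\epsilon$, a memory determined by the public history needs $(n_1+n_2-2)\log_2(d/\epsilon)\pm O(1)$ bits to reach exploitability $\epsilon$. Rounding the two vectors attains this bound. Randomized memory saves a factor of two as $\epsilon\to0$, and no more. If chance moves may depend on both hands, the deterministic coefficient rises to $n_1n_2-1$.**

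A chess program can be handed a position and asked for a move. A poker program needs more, because the right action depends on what its earlier actions revealed and on what the opponent could have won by playing differently.

DeepStack (1) showed that a short summary is enough. Building on safe re-solving (2), it keeps its *range*, the distribution of its hand given the public play. It also keeps one *counterfactual value* per opponent hand, a bound on what that hand may still win. Everything else is recomputed. Later systems keep summaries of a similar size (3, 4).

Moravčík et al. call this "minimal memory", and list the need for both vectors as the first difference between their search and classical heuristic search. Their soundness theorem proves that the vectors suffice. It leaves open whether every coordinate is needed, and to what precision. Neither is obvious. An agent that knows its cards might not have to track the cards it could have held. With bounded payoffs, the precision might not have to grow with the length of the game.

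We prove matching upper and lower bounds that answer both questions. The lower bounds allow unlimited computation and full knowledge of the rules, so no improvement in solvers or value networks can avoid them.

## The Memory of a Re-Solver

**Games.** The agent receives a hand $i\in[n_1]$ and the opponent a hand $j\in[n_2]$, independently and uniformly. Throughout,
$$k=n_1+n_2-2\ge1.$$
Play follows a finite acyclic graph of public states, and lasts at most $d$ moves. Each nonterminal state belongs to the agent, the opponent or chance, and both players see every move. At a terminal state the agent pays the opponent an amount in $[-1,1]$ that depends on the state and both hands.

Different histories may lead to the same state. This models a re-solver that is given the remaining game, as DeepStack's value function is given the pot and board without the betting history.

A game is *plain* if chance ignores the hands. It is *separable* if the distribution at each chance state depends on at most one of the two hands. A *general* game has no such restriction.

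**Agents.** An agent with $M$ memory states, or $\log_2M$ bits, draws each action from a distribution determined by the public state, its hand and its memory. After every move, it draws a new memory state from a distribution determined by the same data and that move. Its initial memory may depend on its hand. We call this *randomized memory*.

The memory is *deterministic* if its initial value and updates use neither coins nor the agent's hand. Actions may still use both. DeepStack's updates are of this kind.

The opponent remembers the whole history. The agent's *exploitability* is its expected payment against a best response, minus the value of the game with unrestricted strategies. The memory *needed* in a class of games is the least amount with which every game in the class has an agent of exploitability at most $\epsilon$.

**Deterministic memory.** A range has $n_1-1$ free coordinates. The counterfactual values contribute $n_2-1$, since their common level can be recomputed. Rounding to a grid of width about $\epsilon/d$ loses at most $\epsilon$ over the game. Our first result shows that no deterministic summary does better.

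**Theorem 1.** *Fix $n_1$ and $n_2$. For all $d\ge7$ and all sufficiently small $\epsilon$, the number of deterministic memory states needed is*
$$\Theta\big((d/\epsilon)^{\,n_1+n_2-2}\big)\ \text{ in separable games,}\qquad \Theta\big((d/\epsilon)^{\,n_1n_2-1}\big)\ \text{ in general games.}$$
*The constants and the threshold on $\epsilon$ depend only on $n_1$ and $n_2$.*

In the hard game the opponent moves both vectors in small steps, at no cost, and can make the agent's rounding errors add up.

The second bound marks a limit of the two-vector summary. If the public state forgets events that depend on both hands, $(n_1-1)(n_2-1)$ more coordinates are needed. Hold'em avoids this cost because the board stays on the table.

**Randomized memory.** The pairs of range and values that the agent can guarantee form a convex set. The agent can replace its pair by a lottery over the vertices of an inscribed polytope, and remember only the vertex drawn. This uses half as many bits as a grid, and no other use of randomness improves the leading term.

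**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $n_1,n_2$, all $d\ge4$ and all $0<\epsilon\le1/C$. With $\delta=C\epsilon\ln(1/\epsilon)$, the number $B$ of bits of randomized memory needed in separable games satisfies*
$$\frac k2\Big[(1-\delta)\log_2d+\log_2\frac1\delta-C\Big]\ \le\ B\ \le\ \frac k2\Big[\log_2\frac d\epsilon+C\Big].$$
*Hence $B=(1+o(1))\frac k2\log_2(d/\epsilon)$ as $\epsilon\to0$, uniformly in $n_1$, $n_2$ and $d$.*

Each of the agent's possible hands costs as much as one of the opponent's, although the agent knows which it holds. The reason is that it must remember what the opponent believes. Even with two hands per player and a small fixed $\epsilon$, no finite memory serves games of every length.

**Games with uninformative chance.** The two-sided constructions above use chance to move the agent's range. Both vectors are still needed when only the players' actions reveal information.

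**Theorem 3.** *Fix $n_1$, $n_2$ and $d\ge5$. As $\epsilon\to0$, plain games need $\Theta(\epsilon^{-k})$ deterministic memory states and $\Theta(\epsilon^{-k/2})$ randomized memory states.*

**Table 1. Leading term of the worst-case memory, in bits, as $\epsilon\to0$.**

| Games | Deterministic | Randomized |
|---|---|---|
| Plain, fixed length | $k\log_2(1/\epsilon)$ | $\frac k2\log_2(1/\epsilon)$ |
| Separable | $k\log_2(d/\epsilon)$ | $\frac k2\log_2(d/\epsilon)$ |
| General | $(n_1n_2-1)\log_2(d/\epsilon)$ | not determined |

**Relationship to sufficient statistics.** Recursive play from a vector of promised values goes back to De Meyer's dual game (5). Gensbittel and Oliu-Barton (6) treat correlated hands by also carrying conditional distributions, as our upper bound for general games does. Kovařík et al. (7) identify the public context that a value function requires. These works concern real-valued summaries. We know of no earlier tight bound on the number of bits.

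Our lottery combines the splitting of beliefs due to Aumann and Maschler (8) with polytope approximation. The exponent $1/2$ in such approximations is classical (9), and we use the version in (10).

**Relationship to bounded-memory computation.** Hansen, Ibsen-Jensen and Neyman (11) show that random updates save memory in long-run stochastic games, which have no private hands.

Our long games force the agent to solve streaming problems. Lemma 4 adapts Wang's potential argument for deterministic approximate counting (12). Lemma 5 is a Gaussian counterpart of the logarithmic bounds for the coin problem (13, 14). Its tool, entropy after Gaussian smoothing, appears in the work of Wu, Wang and Deng on streaming mean estimation (15). We prove both lemmas in the form we need. Our contribution is to make every coordinate of both vectors costly to forget within one zero-sum game of bounded payoff, and to match that cost from above.

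## Discussion

In separable games, DeepStack's summary is minimal in a precise sense. Up to a bounded number of bits, no deterministic function of the public history can replace it in the worst case. Randomization gains asymptotically a factor of two.

The hard games are constructed for the purpose and have many moves per state, so they give no lower bound for hold'em itself. The upper bounds concern memory only, and we do not claim that the codebooks behind them can be computed quickly. Two cases remain open: randomized memory in general games, and the full dependence on $d$ in plain games. For deterministic memory and $n_1=1$ the latter is settled, since the hard game of Theorem 1 is then plain.

## References

1. M. Moravčík et al., DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science* 356, 508 (2017).
2. N. Burch, M. Johanson, M. Bowling, Solving imperfect information games using decomposition. *AAAI* (2014).
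3. N. Brown, A. Bakhtin, A. Lerer, Q. Gong, Combining deep reinforcement learning and search for imperfect-information games. *NeurIPS* (2020).
4. M. Schmid et al., Student of Games. arXiv:2112.03178.
5. B. De Meyer, Repeated games, duality and the central limit theorem. *Math. Oper. Res.* 21 (1996).
6. F. Gensbittel, M. Oliu-Barton, Optimal strategies in repeated games with incomplete information: the dependent case. arXiv:1412.2206.
7. V. Kovařík et al., Value functions for depth-limited solving in imperfect-information games. arXiv:1906.06412.
8. R. Aumann, M. Maschler, *Repeated Games with Incomplete Information* (MIT Press, 1995).
9. E. Bronshtein, L. Ivanov, The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 852 (1975).
10. M. Naszódi, F. Nazarov, D. Ryabogin, Fine approximation of convex bodies by polytopes. arXiv:1705.01867.
11. K. A. Hansen, R. Ibsen-Jensen, A. Neyman, Stochastic games with limited public memory. arXiv:2505.02623.
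12. Y. Wang, Tight streaming lower bounds for deterministic approximate counting. *SODA* (2025).
13. M. Braverman, S. Garg, D. Woodruff, The coin problem with applications to data streams. *FOCS* (2020).
14. M. Braverman et al., A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.
15. Z. Wu, Z. Wang, M. Deng, The cost of working memory in streaming mean estimation. arXiv:2610.39540.

---

# Supplementary Materials

We first prove all the upper bounds (Lemmas 1 to 3), and then the lower bound of each theorem. Values are payments to the opponent. Inequalities between vectors hold coordinatewise, $|\cdot|$ is the Euclidean norm, and $\mathbf 1[\cdot]$ is an indicator.

## Re-Solving from a Codebook

For a state $s$, a range $r$ and an agent strategy $\sigma$ starting at $s$, let $\mathrm{BV}_j(s,r,\sigma)$ be the best-response value of hand $j$ when $i$ is drawn from $r$. In general games, $r$ denotes a list of ranges, one for each $j$, and $\mathrm{BV}_j$ uses the $j$th. We use two facts.

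- **(F1)** Changing the range by $\beta$ in $\ell_1$ changes $\mathrm{BV}_j$ by at most $\beta$.
- **(F2)** Let $sa$, $r^a$ and $\sigma^a$ be the state, the Bayes update of the range, and the continuation strategy after move $a$. Opponent moves and moves of probability zero leave a range unchanged. At an opponent state, $\mathrm{BV}_j(s,r,\sigma)$ is the maximum over $a$ of $\mathrm{BV}_j(sa,r^a,\sigma^a)$. At any other nonterminal state it is their average, weighted by the probability of $a$ given $j$.

In separable games the update does not depend on $j$, so a single range suffices.

A *summary* is a pair $(r,w)$ with $w\in[-1,2]^{n_2}$. It is *feasible* at $s$ if $\mathrm{BV}(s,r,\sigma)\le w$ for some $\sigma$. The feasible summaries form a compact set $K_s$.

A *codebook with error $\eta$* at $s$ is a list of feasible summaries $(r^m,w^m)$, together with a rule $\mu(m\mid i)$ for each feasible $(r,w)$. The rule must have the following property. Suppose that $c\ge0$ and that strategies $\sigma_m$ satisfy $\mathrm{BV}(s,r^m,\sigma_m)\le w^m+c$. Then the strategy $\sigma$ that draws $m$ from $\mu(\cdot\mid i)$ and follows $\sigma_m$ satisfies
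$$\mathrm{BV}(s,r,\sigma)\le w+c+\eta.$$
The codebook is *deterministic* if each rule selects one $m$, regardless of $i$.

**Lemma 1.** *If every state has a codebook with error $\eta$ and at most $M$ entries, some agent with $M$ memory states has exploitability at most $d\eta$. Deterministic codebooks give deterministic memory.*

**Proof.** Let $h$ be the length of the longest path from $s$. We define the agent by induction on $h$, maintaining the following claim. For every feasible $(r,w)$, the memory at $s$ can be initialized so that the agent's strategy has $\mathrm{BV}\le w+h\eta$ for range $r$. At terminal states this is immediate.

At a nonterminal $s$ with memory $m$, fix a strategy $\sigma$ showing that $(r^m,w^m)$ is feasible. If the agent is to act, it draws its action from $\sigma$. After any move $a$, it initializes its memory at $sa$ for the summary made of $(r^m)^a$ and $\mathrm{BV}(sa,(r^m)^a,\sigma^a)$. By induction and (F2), the resulting strategy has $\mathrm{BV}\le w^m+(h-1)\eta$ for range $r^m$. The codebook's rule now gives the claim at $s$.

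At the start, use the uniform range and the best-response values against an optimal strategy. These values average to the value of the game. With deterministic codebooks, each update depends only on $s$, $m$ and $a$. ∎

**Lemma 2.** *Let $\kappa=k$ in separable games and $\kappa=n_1n_2-1$ in general games. For $0<\eta\le1$, every state has a deterministic codebook with error $\eta$ and $O(\eta^{-\kappa})$ entries. The constant depends only on $n_1$ and $n_2$.*

**Proof.** The ranges and the differences $w_j-w_1$ have $\kappa$ free coordinates, all bounded. Cover their domain by $O(\eta^{-\kappa})$ closed cubes. Choose the cubes so that, within each, ranges vary by at most $\eta/2$ in $\ell_1$ and each difference varies by at most $\eta/2$.

From every cube containing a feasible summary, select one with least $w_1$. Map a feasible $(r,w)$ to the entry $m$ of a cube containing it. Then $w^m\le w+\eta/2$, and (F1) adds at most another $\eta/2$. ∎

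The next lemma uses the theorem of (10). If $K\subset\mathbb R^D$ is a convex body with centroid $z$ and $0<\beta<1/2$, there is a polytope $P$ with at most $e^{O(D)}\beta^{-(D-1)/2}$ vertices such that $(1-\beta)K+\beta z\subseteq P\subseteq K$.

**Lemma 3.** *In a separable game, for $0<\eta\le1$, every state has a codebook with error $\eta$ and at most $e^{O(k)}\eta^{-k/2}$ entries. The constant is absolute.*

**Proof.** Suppose that $r'=\sum_m\lambda_mr^m$ is a convex combination of ranges. Let $\sigma$ follow $\sigma_m$ with probability $\mu(m\mid i)=\lambda_mr^m_i/r'_i$, chosen arbitrarily if $r'_i=0$. When $i$ is drawn from $r'$, the pair $(m,i)$ has probability $\lambda_mr_i^m$. Therefore
$$\mathrm{BV}(s,r',\sigma)\le\sum_m\lambda_m\mathrm{BV}(s,r^m,\sigma_m).\tag{1}$$
In particular, $K_s$ is convex. It contains every summary with $w\ge1$, so it has dimension $k+1$.

Apply the cited theorem with $\beta=\eta/5$, and take the vertices as entries. Given a feasible $(r,w)$, write
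$$(r',w')=(1-\beta)(r,w)+\beta z=\sum_m\lambda_m(r^m,w^m),$$
and use the rule $\mu$ above. We have $w'\le w+3\beta$ and $\|r-r'\|_1\le2\beta$. By (1) and (F1), the error is at most $5\beta$. ∎

Taking $\eta=\epsilon/d$ proves the upper bounds of all three theorems.

## Proof of Theorem 1

We first bound the memory needed to add vectors deterministically. We then build a game in which low exploitability requires this addition. Automata may use different transitions at different times.

**Lemma 4.** *Let $U\ge1$ and $1\le b\le N$ be integers. A deterministic automaton with $M$ states reads $2U$ vectors from $\{0,\dots,N\}^\kappa$. Suppose that any two inputs with the same final state have sums that differ by less than $bU/(2\kappa)$ in every coordinate. Then $M\ge\frac12(NU/b)^\kappa$.*

**Proof.** For a state $m$ reachable at time $t$, let $\mathrm{lo}_{t,m}$ and $\mathrm{hi}_{t,m}$ be the coordinatewise minimum and maximum of the sums that lead to it. For $x\in Q=\{0,\dots,NU\}^\kappa$, define
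$$\phi_t(x)=\max\{\|\mathrm{hi}_{t,m}\|_1:\ \mathrm{lo}_{t,m}\le x\}.$$
Every $x\in Q$ is a possible sum at time $U$, so $\phi_U(x)\ge\|x\|_1$. By hypothesis, $\phi_{2U}(x)<\|x\|_1+bU/2$.

Let $m$ attain $\phi_t(x)$, and feed it the vector $z=\min(N,\,x-\mathrm{lo}_{t,m})$. The next state has $\mathrm{lo}\le\mathrm{lo}_{t,m}+z\le x$ and $\mathrm{hi}\ge\mathrm{hi}_{t,m}+z$. Hence
$$\phi_{t+1}(x)\ge\phi_t(x)+\|z\|_1.$$
The increase is at least $b$ unless $x-\mathrm{lo}_{t,m}\in\{0,\dots,b-1\}^\kappa$. At each time, at most $M b^\kappa$ points are exceptions.

If $Mb^\kappa\le|Q|/2$, the average of $\phi_t$ over $Q$ therefore rises by at least $bU/2$ between times $U$ and $2U$. This contradicts the two bounds above. ∎

In the rest of this section, constants depend only on $n_1$ and $n_2$.

**The game.** Let $U=\lfloor(d-3)/4\rfloor$, $T=2U$ and $N=\lceil1/\epsilon\rceil$. There are $T$ rounds. At the start of round $t$, the public state records only $t$.

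The opponent names numbers in $\{0,1/N,\dots,1\}$: a number $x_t(i,j)$ for each $i\ge2$ and each $j$, and a number $y_t(j)$ for each $j\ge2$. In the separable version, $x_t(i,j)$ must not depend on $j$. In both versions this makes $\kappa$ numbers, with $\kappa$ as in Lemma 2. Put $x_t(1,j)=0$ and $y_t(1)=-\sum_{j\ge2}y_t(j)$.

Chance then continues the game with probability $\exp((x_t(i,j)-1)/T)$. Otherwise the game stops, with payment $-c_t\,y_t(j)\,\mathbf 1[i=1]$. Given $i=1$, the probability of stopping in round $t$ is $e^{-t/T}(e^{1/T}-1)\ge1/(eT)$. Choose $c_t\in(0,1]$ so that its product with this probability is $1/(eT)$.

After round $T$, chance announces a uniform $j^*\in[n_2]$. The agent either folds, with payment zero, or names bits $a(2),\dots,a(n_2)$. Put $a(1)=-\sum_{j\ge2}a(j)$. If the agent did not fold, the opponent names $l,l'\in[n_1]$ and receives
$$\mathbf 1[i=1]\,a(j)+\mathbf 1[j=j^*]\big(\mathbf 1[i=l]-\mathbf 1[i=l']-\mathbf 1[i=1]\big).$$
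The game has $2T+3\le d$ moves. Dividing payments by $n_2+2$ puts them in $[-1,1]$. We calculate before this division.

**The value.** Write $X=\frac1T\sum_tx_t$ and $Y=\frac1T\sum_ty_t$. Given the hands, play survives all rounds with probability $e^{X(i,j)-1}$. The stopping payments contribute $-Y(j)/(en_1)$ to the value of hand $j$.

An unrestricted agent can stay in with probability $e^{-X(i,j^*)}$, and name random bits with means $Y$, independently of its hand. Its payments of $a(j)$ cancel the stopping payments in expectation. When $j=j^*$, the hands that stay in are equally likely, so the choice of $l,l'$ gains nothing. The value is therefore at most $-1/(en_1n_2)$.

**What the agent must remember.** Take an agent with deterministic memory and exploitability at most $\epsilon$. A sequence $\omega$ of opponent announcements determines its memory $m$ after round $T$.

Let $p(l,j)$ be the probability that hand $l$ stays in when $j^*=j$. Let $\bar a$ be the mean of $a$ for hand 1, averaging over $j^*$ and counting a fold as zero. Both $p$ and $\bar a$ depend only on $m$. Define
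$$z_{lj}=e^{X(l,j)}p(l,j),\qquad \Delta_j=\max_lz_{lj}-\min_lz_{lj}+1-z_{1j},\qquad D_j=\bar a(j)-Y(j).$$
Since $z_{1j}\le1$, we have $\Delta_j\ge\max_l|z_{lj}-1|$. Also $\sum_jD_j=0$.

Suppose that hand $j$ announces $\omega$, and takes $l$ to maximize and $l'$ to minimize $z_{\cdot j}$. It earns
$$\frac1{en_1}\Big(D_j(\omega)+\frac{\Delta_j(\omega)-1}{n_2}\Big).$$
Different hands may announce different sequences. So for all $\omega_1,\dots,\omega_{n_2}$,
$$\sum_j\big(D_j(\omega_j)+\Delta_j(\omega_j)/n_2\big)\le O(\epsilon).$$
Taking all the sequences equal gives $\Delta_j(\omega)=O(\epsilon)$. Letting hand $j$ use $\omega$ and all other hands use $\omega'$ gives $D_j(\omega)-D_j(\omega')\le O(\epsilon)$. The same holds with $\omega$ and $\omega'$ exchanged.

Now let $\omega$ and $\omega'$ lead to the same memory state, so that they share $p$ and $\bar a$. For small $\epsilon$, the first conclusion gives $X-X'=O(\epsilon)$. The second gives $Y-Y'=O(\epsilon)$.

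Multiply the announcements by $N$. The two integer sums then differ by $O(\epsilon NT)=O(U)$. Lemma 4 applies with a constant $b$, which is at most $N$ for small $\epsilon$. Hence
$$M=\Omega\big((NU)^\kappa\big)=\Omega\big((d/\epsilon)^\kappa\big).\qquad∎$$

## Proof of Theorem 2

The lower bound has three parts. Lemma 5 bounds the memory needed to add Gaussian vectors. Lemma 6 lets us recover such a sum from a belief about a hand. A final pair of moves then forces the agent to know the public beliefs about both hands.

**Lemma 5.** *A randomized automaton with $M$ states reads independent standard Gaussian vectors $\xi_1,\dots,\xi_T\in\mathbb R^k$. Suppose that their sum can be estimated from its final state with mean squared error at most $\delta kT$, where $0<\delta\le1$. Then*
$$\ln M\ge\frac k2\Big[(1-\delta)\ln T+\ln\frac1\delta-2\Big].$$

**Proof.** Let $m_t$ be the state and $S_t$ the partial sum at time $t$. Put
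$$\theta_t=\mathbb E[S_t\mid m_t],\qquad X_t=\theta_{t-1}+\xi_t,\qquad R_t=X_t-\theta_t,\qquad \ell_t=\mathbb E|R_t|^2.$$
Given $m_{t-1}$, the pair $(\xi_t,m_t)$ is independent of $S_{t-1}$. Thus $X_t=\mathbb E[S_t\mid m_{t-1},\xi_t,m_t]$, and $\mathbb E[R_t\mid m_t]=0$. By orthogonality,
$$\sum_{t=1}^T\ell_t=\mathbb E|S_T-\theta_T|^2\le\delta kT.\tag{2}$$
Each $\ell_t$ is positive, because $X_t$ has a density and $\theta_t$ takes finitely many values.

Let $h$ denote differential entropy, and let $Z$ be an independent standard Gaussian vector. For $u>0$, let $p$ be the density of $V=\theta_t+\sqrt uZ$. The function $-\ln p(x)-|x|^2/(2u)$ is concave, since it is minus the logarithm of a sum of exponentials of affine functions. Gibbs' inequality and $\mathbb E[R_t\mid V]=0$ give
$$h(X_t+\sqrt uZ)\le\mathbb E[-\ln p(V+R_t)]\le h(\theta_t+\sqrt uZ)+\frac{\ell_t}{2u}.\tag{3}$$

Fix $\tau\le T$. The variable $X_t+\sqrt{\tau-t}\,Z$ has the same law as $\theta_{t-1}+\sqrt{\tau-t+1}\,Z$. Apply (3) with $u=\tau-t$ for $t=1,\dots,\tau-1$, starting from $\theta_0=0$. This gives
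$$h(X_\tau)\ge\frac k2\ln(2\pi e\tau)-\sum_{t<\tau}\frac{\ell_t}{2(\tau-t)}.$$
The Gaussian maximizes entropy for a given second moment, so
$$h(X_\tau\mid m_\tau)\le h(R_\tau)\le\frac k2\ln(2\pi e\ell_\tau/k).$$
Therefore
$$\ln M\ge I(X_\tau;m_\tau)\ge\frac k2\ln\frac{\tau k}{\ell_\tau}-\sum_{t<\tau}\frac{\ell_t}{2(\tau-t)}.$$

Average over $\tau=1,\dots,T$. The mean of $\ln\tau$ is at least $\ln T-1$. By (2) and Jensen's inequality, the mean of $\ln(k/\ell_\tau)$ is at least $\ln(1/\delta)$. By (2) again, the mean of the last sum is at most $\frac12\delta k(1+\ln T)$. ∎

**Signals.** Put
$$T=\lfloor(d-2)/2\rfloor\ge d/5,\qquad \lambda=3\ln(1/\epsilon)\ge1,\qquad \gamma=\frac1{16\lambda}.$$
Consider a uniform hand $g\in[n]$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors whose coordinates sum to zero. Given $g$, draw $\xi_1,\dots,\xi_T$ independently from the Gaussian with mean $\frac\gamma T\Pi e_g$ and covariance $\frac\gamma T\Pi$, where $e_g$ is the $g$th basis vector.

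The likelihood of $g$ is proportional to $e^{S_g}$, where $S=\sum_t\xi_t$. So $n$ times the posterior is the vector $\rho$ given by
$$\rho_l=e^{S_l-\Lambda},\qquad \Lambda=\ln\Big(\frac1n\sum_le^{S_l}\Big).$$
Jensen's inequality gives $\Lambda\ge0$, and $S=\Pi\ln\rho$.

Let $\psi(x)=\ln\min(2,\max(x,\frac12))$, applied coordinatewise. This function is 2-Lipschitz.

**Lemma 6.** $\mathbb E|\ln\rho-\psi(\rho)|^2\le2n\epsilon$.

**Proof.** Given $g$, each $S_l$ is Gaussian with mean in $[-\gamma,\gamma]$ and variance at most $\gamma$. Thus $\mathbb Ee^{\pm2\lambda S_l}\le e^{4\lambda^2\gamma}=e^{\lambda/4}$. By convexity, $e^{2\lambda\Lambda}\le\frac1n\sum_le^{2\lambda S_l}$.

Since $|\ln\rho_l|\le|S_l|+\Lambda$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{\lambda|\ln\rho_l|}\le\sqrt2e^{\lambda/4}$. The error in coordinate $l$ has magnitude $(|\ln\rho_l|-\ln2)_+$, and $x_+^2\le e^{\lambda x}$ for all $x$. Its mean square is therefore at most
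$$\sqrt2\,e^{\lambda/4}2^{-\lambda}\le2e^{-\lambda/3}=2\epsilon.\qquad∎$$

To keep the game finite, chance announces only the cell of a finite partition that contains $\xi_t$. Then $\tilde\rho=\mathbb E[\rho\mid\text{cells}]$ is $n$ times the public posterior. The vector $\rho$ is bounded, so martingale convergence along refining partitions lets us fix a partition with
$$\mathbb E|\tilde\rho-\rho|^2\le n\epsilon.\tag{4}$$

Let $f=\min(\tilde\rho,2)$, and let $F$ be the finite set of its possible values. For $a\in[0,2]^n$, define the loss
$$L(a,g)=\tfrac1n|a|^2-2a_g\in[-4,4].$$
Its mean given the cells is $\frac1n(|a-\tilde\rho|^2-|\tilde\rho|^2)$. Since $f$ is the projection of $\tilde\rho$ onto $[0,2]^n$,
$$\mathbb E\,L(a,g)\ge\mathbb E\,L(f,g)+\tfrac1n\mathbb E|a-f|^2\tag{5}$$
whenever $a$ and $g$ are conditionally independent given the cells.

**The game.** In each of $T$ rounds, chance announces one signal about $i$ and then one about $j$. The two streams are independent, and we mark their quantities with superscripts 1 and 2. During this phase the public state records only the number of moves made.

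The agent then reports $a^1\in F^1$ and $a^2\in F^2$. The opponent chooses $c\in F^1$ and receives
$$\frac1{10}\Big[L(a^2,j)-L(c,i)+\frac1{2n_1}|a^1-c|^2\Big]\in[-1,1].$$
Thus each player forecasts the other's hand, and the agent must also predict the opponent's forecast. The game is separable and has at most $d$ moves.

**The value.** Put $v_0=\frac1{10}\mathbb E[L(f^2,j)-L(f^1,i)]$. An unrestricted agent can report $f^1$ and $f^2$, which reveal nothing further about its hand. By (5), the opponent then earns at most
$$v_0-\frac1{20n_1}\mathbb E|c-f^1|^2.$$
So the value is at most $v_0$.

**What the agent must remember.** Against an arbitrary agent, let the opponent choose $c=f^1$. Given the second stream, $a^2$ is independent of $j$. By (5), the opponent earns at least
$$v_0+\frac1{10n_2}\mathbb E|a^2-f^2|^2+\frac1{20n_1}\mathbb E|a^1-f^1|^2.$$
This holds even if the reports depend on the agent's hand. If the exploitability is at most $\epsilon$, then $\mathbb E|a^p-f^p|^2\le20n_p\epsilon$ for $p=1,2$.

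Note that $\psi(f)=\psi(\tilde\rho)$. Lemma 6, (4) and the triangle inequality in $L^2$ give
$$\mathbb E|S^p-\Pi\psi(a^p)|^2\le\big(\sqrt2+2+2\sqrt{20}\big)^2n_p\epsilon\le160\,n_p\epsilon.$$
The error is zero if $n_p=1$, and otherwise $n_p\le2(n_p-1)$. So the reports estimate $(S^1,S^2)$ with mean squared error at most $320k\epsilon$.

Fix hands $(i,j)$ for which the conditional error is no larger. Given these hands, the pairs $(\xi^1_t,\xi^2_t)$ are independent Gaussians in a $k$-dimensional space, with fixed mean and covariance $\frac\gamma TI$. The agent is an $M$-state automaton that reads them, and its reports are drawn from its final state.

After centering and scaling, Lemma 5 applies with
$$\delta_0=320\epsilon/\gamma=15360\,\epsilon\ln(1/\epsilon),$$
provided $\delta_0\le1$. Since $T\ge d/5$, the lower bound follows for a large enough $C$. If $\delta_0>1$, the claimed lower bound is negative and holds trivially. ∎

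### The Loss in the Coefficient of $\log d$

A bound that is uniform in the number of hands must lose some factor like $1-\delta$. Suppose that $n_1,n_2\ge16/\epsilon$, and delete $\lfloor\epsilon n_p/16\rfloor$ hands of each player $p$. Every expected payment changes by at most $\epsilon/4$.

An agent with exploitability $\epsilon/2$ in the smaller game, playing arbitrarily with deleted hands, therefore has exploitability at most $\epsilon$ in the original game. By the upper bound, the coefficient of $\log_2d$ is at most $(1-\Omega(\epsilon))k/2$.

## Proof of Theorem 3

One game gives both lower bounds. The opponent dictates a summary, and the agent must repeat it after the public state has forgotten it. Constants in this section depend only on $n_1$ and $n_2$.

**The game.** Let $\mathcal R$ be the set of ranges with $r_1/2\le r_i\le r_1$ for all $i$. Let $\mathcal W=\{w\in[-1,1]^{n_2}:\sum_jw_j=0\}$. The polytope $\mathcal R\times\mathcal W$ has dimension $k$. Let $\Gamma$ be a finite $\epsilon$-net of it that contains its vertices, and put $\alpha=1/(4(n_1+n_2))$.

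The opponent names $\theta=(r,w)\in\Gamma$. The agent either folds, with payment zero, or stays in. If it stays in, a fair coin is tossed.

- On heads, the opponent names $l\in[n_1]$ and receives
$$\mathbf 1[i=l]-r_l-\mathbf 1[i=1]-w_j-\alpha|\theta|^2.$$
- On tails, play moves to a state $s^*$ that is the same for all $\theta$. The agent names $\tilde\theta=(\tilde r,\tilde w)\in\Gamma$. The opponent then names $l$ and receives
$$\mathbf 1[i=l]-\tilde r_l+\tilde w_j+\alpha|\tilde\theta|^2.$$

This game is plain and has at most five moves. Dividing payments by 4 puts them in $[-1,1]$, and we calculate before this division.

**The value.** An unrestricted agent can stay in with probability $r_i/r_1$ and repeat $\theta$. Its range after staying in is $r$, and every opponent strategy earns $-1/(2n_1)$. The value is at most this amount.

**What the agent must remember.** Take any agent with exploitability at most $\epsilon$, and fix $\theta$. Let $z_i$ be the probability that the agent holds $i$ and stays in. Put $\mu=\sum_iz_i$ and $\hat r=z/\mu$. Expectations below are conditional on $\theta$ and on reaching $s^*$. Terms multiplied by $\mu$ are zero if $\mu=0$.

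By naming $\theta$, hand $j$ can earn $\frac12(G_j(\theta)-1/n_1)$, where
$$G_j(\theta)=\frac1{n_1}-z_1+\mu\Big[\max_l(\hat r-r)_l+\max_l(\hat r-\mathbb E\tilde r)_l+(\mathbb E\tilde w-w)_j+\alpha\big(\mathbb E|\tilde\theta|^2-|\theta|^2\big)\Big].$$
Expand the last difference as
$$\mathbb E|\tilde\theta-\theta|^2+2\langle r,\mathbb E\tilde r-r\rangle+2\langle w,\mathbb E\tilde w-w\rangle.$$

The weights $q_j=1/n_2-2\alpha w_j$ sum to one and are at least $1/(2n_2)$. Averaging $G_j$ with these weights cancels the terms linear in $\mathbb E\tilde w-w$. A zero-sum vector $x\in\mathbb R^{n_1}$ has $\max_lx_l\ge\|x\|_\infty/n_1$, and $2\alpha\le1/(2n_1)$. Hence
$$\sum_jq_jG_j(\theta)\ge\frac1{n_1}-z_1+\mu\Big[\frac{\|\hat r-r\|_\infty+\|\hat r-\mathbb E\tilde r\|_\infty}{2n_1}+\alpha\,\mathbb E|\tilde\theta-\theta|^2\Big]\ge0.\tag{6}$$

Let $g_j=\max_\theta G_j(\theta)$. The exploitability bound shows that the average $\bar g$ of the $g_j$ is at most $8\epsilon$. By (6), $\bar g-2\alpha\langle w,g\rangle\ge0$ at every vertex $w$ of $\mathcal W$, and so throughout $\mathcal W$. Taking $w=e_j-e_{j'}$ gives $g_j-g_{j'}\le O(\epsilon)$. Thus $G_j(\theta)\le O(\epsilon)$ for all $j$ and $\theta$.

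Every nonnegative term in (6) is now $O(\epsilon)$. In particular, $\mu\ge z_1\ge1/(2n_1)$ for small $\epsilon$. Since the $q$-average of the $G_j(\theta)$ is nonnegative, we also have $|G_j(\theta)|=O(\epsilon)$. Subtracting two of them shows that the coordinates of the zero-sum vector $\mathbb E\tilde w-w$ differ by $O(\epsilon)$. Altogether, for every $\theta\in\Gamma$,
$$\hat r=r+O(\epsilon),\qquad \mathbb E\tilde\theta=\theta+O(\epsilon),\qquad \mathbb E|\tilde\theta-\theta|^2=O(\epsilon).\tag{7}$$

**Randomized memory.** Let $b(i,m)\in\mathcal R\times\mathcal W$ be the mean report of hand $i$ with memory $m$ at $s^*$. By the last part of (7) and Jensen's inequality, every $\theta\in\Gamma$ is within $O(\sqrt\epsilon)$ of some $b(i,m)$. So $n_1M$ balls of radius $O(\sqrt\epsilon)$ cover a fixed $k$-dimensional polytope. This requires $M=\Omega(\epsilon^{-k/2})$.

**Deterministic memory.** Now $\theta$ determines $m$, and (7) gives $\theta=\sum_ir_i\,b(i,m)+O(\epsilon)$. If $\theta$ and $\theta'$ lead to the same $m$, then
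$$\theta-\theta'=\sum_i(r_i-r'_i)\,b(i,m)+O(\epsilon).\tag{8}$$
Every point of $\mathcal R$ is the constant vector $1/(2n_1)$ plus a nonnegative vector of total mass $1/2$. The constant parts cancel in (8), so the range coordinates satisfy
$$\|r-r'\|_1\le\tfrac12\|r-r'\|_1+O(\epsilon).$$
Thus $r-r'=O(\epsilon)$, and (8) gives $\theta-\theta'=O(\epsilon)$. So $M$ balls of radius $O(\epsilon)$ cover the polytope, and $M=\Omega(\epsilon^{-k})$. ∎
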